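\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calGnd}{\calG_{n|d}}
\newcommand{\calGndh}{\calG_{n|d|h}}
\newcommand{\hmind}{h_{\min}(n,d)}
\newcommand{\hmand}{h^-_{\max}(n,d)}
\newcommand{\inline}[1]{\par\vskip 7pt\noindent{\bf #1:}\hskip 10pt}

\title{Small Coalitions under Two-Tier Majority\\ on Regular Graphs of Odd Order: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Each vertex of a graph is either happy or sad about a proposal. It votes as most of its neighbors feel, and the proposal passes if it collects more than half of the votes. For $d$-regular graphs of odd order $n$ with a loop at every vertex (so that $d$ is odd), Chebotarev and Peleg determined which numbers of happy vertices force acceptance, which force rejection, and which allow both. We give a short self-contained proof of their theorem for all odd $d\le n$. A disjoint union of two powers of cycles is extremal when $d<(n+1)/2$, and the complement of such a union is extremal when $d>(n+1)/2$. For $d=(n+1)/2$, one rewiring of two cliques and one edge count give the answer, including the exceptional pairs $(n,d)=(5,3)$ and $(9,5)$.
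\end{abstract}

%----------------------------------------------------
\section{Introduction}
%----------------------------------------------------

\inline{Background and motivation}
A decision reached by a majority of local majorities need not be wanted by most of the population. This is known as the referendum paradox~\cite{Nurmi}. If the population is divided into many large districts of equal size, a well-placed coalition of little more than a quarter of the voters can win. One may ask what happens when the districts keep a common size but are allowed to overlap.

Chebotarev and Peleg~\cite{CP} posed this question for the neighborhoods of a $d$-regular graph of odd order $n$ with loops, and answered it exactly. Two counting inequalities bound the size of a winning coalition from below, and the stronger of the two, rounded up, is attained unless $(n,d)$ is $(5,3)$ or $(9,5)$. The inequalities are easy, and the work lies in attaining them for every $n$ and~$d$. In~\cite{CP} this is done by dividing the degrees into five ranges, each with its own construction, and examining the two exceptional pairs individually.

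\inline{Contributions}
We give a simpler proof of the main theorem of~\cite{CP}, stated below as Theorem~\ref{t:main}, under its original assumptions: $n$ and $d$ are odd, $d\le n$, and every vertex has a loop.

The idea is to use the same partition of the vertices for every degree: a set $A$ of $(n+1)/2$ vertices whose votes are to be won, and the remainder~$B$. If $d<(n+1)/2$, there are no edges between $A$ and $B$, and the coalition is spread evenly over~$A$. If $d>(n+1)/2$, we take the complement of such a graph. Every vertex of $A$ now sees all of $B$, so a coalition placed anywhere in $B$ is fully visible. If $d=(n+1)/2$, we start from cliques on $A$ and $B$ and reroute $m=(d-1)/2$ edges of the first. This costs the coalition nothing if those edges can be chosen among the $m$ sad vertices of~$A$. Both exceptions come from the fact that $\binom m2<m$ for $m=1,2$.

Section~\ref{s:prelim} gives the definitions and the lower bound, and Section~\ref{s:char} completes the proof. Neither relies on any outside result. Section~\ref{s:disc} credits the ingredients taken from earlier work and compares the two proofs.

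%----------------------------------------------------
\section{Preliminaries}
\label{s:prelim}
%----------------------------------------------------

\subsection{The problem}

We use the terminology of~\cite{CP}. Graphs are undirected, have no multiple edges, and have one loop at each vertex. The neighborhood $N_v$ of a vertex $v$ therefore contains $v$, and the degree of $v$ is $|N_v|$. Throughout,
\[
n=2q-1,\qquad d=2b-1,\qquad 1\le b\le q,
\]
with $b$ and $q$ integers, and $\calGnd$ is the class of $d$-regular graphs on $n$ vertices.

A \emph{configuration} is a graph $G=(V,E)\in\calGnd$ together with a set $H\subseteq V$ of \emph{happy} vertices; the other vertices are \emph{sad}. A vertex is a \emph{proponent} if it has at least $b$ happy neighbors, and an \emph{opponent} otherwise. A configuration is \emph{approving} if it has at least $q$ proponents, and \emph{disapproving} otherwise.

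The configurations with $|H|=h$ form the class $\calGndh$. This class is \emph{uniformly approving} or \emph{uniformly disapproving} if all its members are of the respective kind, and \emph{mixed} if both kinds occur. We write $\hmind$ for the least $|H|$ in an approving configuration and $\hmand$ for the greatest $|H|$ in a disapproving one.

\begin{problem}\label{pm:1}
For odd $d\le n$ with $n$ odd, and for $0\le h\le n$, decide which of the three types $\calGndh$ has.
\end{problem}

\subsection{Basic support inequalities}

\begin{proposition}\label{p:lower}
Every approving configuration satisfies $|H|\ge\max\{b,\lceil qb/d\rceil\}$.
\end{proposition}

\begin{proof}
There is a proponent, so $|H|\ge b$. Each happy vertex lies in $d$ neighborhoods, so $d|H|=\sum_{v\in V}|N_v\cap H|\ge qb$.
\end{proof}

The bound equals $b$ for $d\ge q$ and $\lceil qb/d\rceil$ for $d\le q$.

%----------------------------------------------------
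\section{Characterization of configuration classes}
\label{s:char}
%----------------------------------------------------

Fix a partition $V=A\cup B$ with $|A|=q$ and $|B|=q-1$. In each construction below, all vertices of $A$ will be proponents, so the configuration will be approving.

For odd $r$ with $1\le r<q$, define a graph $U_r$ as follows. Arrange $A$ around one circle and $B$ around another, and let $N_v$ consist of the $r$ consecutive vertices centered at $v$ on its own circle. Adjacency is symmetric and each circle has at least $r$ vertices, so $U_r\in\calG_{n|r}$.

\subsection{High-degree approving configurations}

\begin{proposition}\label{p:high}
If $d>q$, then $\hmind=b$.
\end{proposition}

\begin{proof}
The number $r=2q-d$ is odd and $1\le r<q$. Let $G$ be the complement of $U_r$, with the loops kept. It is regular of degree $1+(n-r)=d$, and every vertex of $A$ is adjacent to all of~$B$. If $d<n$, then $b\le q-1$, and we let $H$ be any $b$ vertices of~$B$. If $d=n$, then $G$ is complete, and we let $H$ be any $b$ vertices. Every vertex of $A$ has $b$ happy neighbors, so the bound of Proposition~\ref{p:lower} is attained.
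\end{proof}

\subsection{Low-degree approving configurations}

\begin{proposition}\label{p:low}
If $d<q$, then $\hmind=\lceil qb/d\rceil$.
\end{proposition}

\begin{proof}
Take $G=U_d$ and $h=\lceil qb/d\rceil$; note that $h\le q$ since $b\le d$. Cut a circle of circumference $q$ into $q$ half-open unit arcs, representing the vertices of $A$ in their cyclic order. Put $h$ equally spaced marks on the circle, and let $H$ consist of the vertices whose arcs contain a mark. The spacing $q/h$ of the marks satisfies
\[
1\le q/h\le d/b.
\]
By the first inequality no unit arc contains two marks, so $|H|=h$. By the second, every half-open arc of length $d$ contains at least $b$ marks. The neighborhood of each vertex of $A$ is such an arc, so the bound of Proposition~\ref{p:lower} is attained.
\end{proof}

\subsection{The boundary degree}

Now let $d=q$ and put $m=b-1$, so that $|A|=d=b+m=2m+1$ and $|B|=2m$.

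Start with complete graphs on $A$ and on $B$; their degrees are $d$ and $d-1$. Given a set $F$ of $m$ non-loop edges inside $A$, split $B$ into $m$ pairs, one for each edge of~$F$. Replace each edge $xy\in F$ by the two edges $xx'$ and $yy'$, where $\{x',y'\}$ is its pair. Degrees in $A$ do not change and each vertex of $B$ gains exactly one neighbor, so the resulting graph $G_F$ belongs to $\calGnd$. Inside $A$, only the edges of $F$ are missing.

\begin{proposition}\label{p:boundary}
If $d=q$, then $\hmind=b$ when $\binom m2\ge m$, and $\hmind=b+1$ otherwise.
\end{proposition}

\begin{proof}
Suppose that $\binom m2\ge m$. Let $H$ be any $b$ vertices of $A$, and choose $F$ among the edges joining the other $m$ vertices of~$A$. In $G_F$ every vertex of $A$ is adjacent to all of $H$, so the bound of Proposition~\ref{p:lower} is attained.

Conversely, take any approving configuration with $|H|=b$, and let $P$ be its set of proponents. Each proponent is adjacent to all of $H$, and $|P|\ge q=d$, so $N_u=P$ for every $u\in H$. In particular $|P|=d$, and $H\subseteq P$ because of the loops. Count the edges leaving~$P$. There are only $d-1=2m$ vertices outside $P$, so each of them has a neighbor in~$P$. On the other hand, no vertex of $H$ has a neighbor outside $P$, and each of the $m$ vertices of $P\setminus H$, being adjacent to itself and to all of $H$, has at most $d-b-1=m-1$ such neighbors. Hence $2m\le m(m-1)$, that is, $\binom m2\ge m$.

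It remains to show that $b+1$ happy vertices suffice when $\binom m2<m$. Then $m\ge1$, so $b+1\le|A|$. Let $H$ be any $b+1$ vertices of $A$, and let $F$ be a matching of $m$ edges in~$A$. In $G_F$ each vertex of $A$ is adjacent to all but at most one vertex of $H$, and so is a proponent.
\end{proof}

\subsection{The complete classification}

We can now solve Problem~\ref{pm:1}. Below, $\mathbf 1_X$ is the indicator function of a set~$X$.

\begin{theorem}[Chebotarev and Peleg~\cite{CP}]\label{t:main}
Let $n$ and $d$ be odd positive integers with $d\le n$. Then
\begin{equation}\label{e:main}
\hmind=\left\lceil\frac{d+1}{2}\cdot\max\left\{\frac{n+1}{2d},\,1\right\}\right\rceil+\mathbf 1_{\{(5,3),(9,5)\}}\big((n,d)\big)
\end{equation}
and $\hmand=n-\hmind$. For an integer $h$ with $0\le h\le n$, the class $\calGndh$ is
\begin{itemize}
\item uniformly disapproving if and only if $h<\hmind$;
\item mixed if and only if $\hmind\le h\le\hmand$;
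\item uniformly approving if and only if $h>\hmand$.
\end{itemize}
\end{theorem}

\begin{proof}
The first term on the right of~\eqref{e:main} is $\max\{b,\lceil qb/d\rceil\}$. In Proposition~\ref{p:boundary} we have $(n,d)=(4m+1,2m+1)$, and $\binom m2<m$ holds exactly for $m=1,2$. Thus Propositions~\ref{p:high}--\ref{p:boundary} give~\eqref{e:main}. They also show that $\calGnd$ is nonempty.

Making a sad vertex happy never turns a proponent into an opponent. Hence $\calGndh$ has an approving member if and only if $h\ge\hmind$. Replacing $H$ by $V\setminus H$ reverses every vote, since $d$ is odd, and therefore reverses the outcome, since $n$ is odd. Hence $\calGndh$ has a disapproving member if and only if $n-h\ge\hmind$. These two equivalences give all the remaining assertions.
\end{proof}

%----------------------------------------------------
\section{Discussion}
\label{s:disc}
%----------------------------------------------------

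\subsection{Connections to related work}

\paragraph{The original proof.}
The only earlier proof of Theorem~\ref{t:main} that we know of is the one in~\cite{CP}, and several of its ingredients are retained here. These are the inequalities of Proposition~\ref{p:lower}, the exchange of happy and sad vertices, and the use for $d<q$ of a disconnected graph whose happy vertices lie in a circulant part of order~$q$. Joins also appear in~\cite{CP}, with the happy vertices forming one entire part. When $F$ is a cycle through the $m\ge3$ sad vertices of $A$, the graph $G_F$ is the ``hybrid join'' used there for $d=q$. The edge count in Proposition~\ref{p:boundary} extends the argument given there for $(n,d)=(9,5)$.

\paragraph{Evenly spaced sets.}
The set $H$ in Proposition~\ref{p:low} is a classical object. Its indicator sequence is a periodic balanced (mechanical) word; see Morse and Hedlund~\cite{MH} and \cite[Chapter~2]{Lothaire}.

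\paragraph{Majority domination.}
For odd $n$, the quantity $2\hmind-n$ is the least majority domination number of a loopless $(d-1)$-regular graph of order~$n$. That invariant was studied by Broere, Hattingh, Henning and McRae~\cite{BHHM}, whose examples include complete bipartite graphs and unions of two cliques. Lower bounds for regular graphs were proved by Henning~\cite{Henning} and Holm~\cite{Holm}. As noted in~\cite{CP}, the inequality $d|H|\ge qb$ also follows from a bound of Hattingh, Ungerer and Henning~\cite{HUH}.

\paragraph{Majority illusions.}
Venema-Los, Christoff and Grossi~\cite{VCG} determine the orders and degrees of loopless regular graphs on which a global minority can be the local majority for most vertices. Their necessary conditions come from analogous counts. In their model a vertex ignores its own opinion, and they ask whether some minority suffices rather than how small it can be.

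\subsection{Technical summary}

The table lists what each proof needs beyond the lower bound.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|p{0.39\textwidth}|p{0.33\textwidth}}
Range & Proof in~\cite{CP} & Present proof\\
\hline
$d>q$ & Three subranges, using the complete graph, a two-part join and a three-part double join, with degree and parity checks on the parts & The complement of $U_{2q-d}$\\
$d<q$ & An alternating labeling, followed by insertion of the surplus happy vertices and an estimate of their gaps & Equally spaced marks on $U_d$\\
$d=q$ & The hybrid join, two separate impossibility arguments, and two individual graphs, one of them given by a drawing & The graph $G_F$ and one edge count\\
\end{tabular}
\end{center}

\subsection{Concluding remarks}

Two changes account for most of the saving. First, for $d>q$ the happy vertices are not required to fill a whole side of a join. The sides can then have sizes $q$ and $q-1$ whatever the degree, and the high-degree graphs are obtained from the low-degree ones by complementation, which sends $d$ to $n+1-d$. Second, at the fixed point $d=(n+1)/2$ of this map, the set $F$ of rerouted edges is left free. The same construction then covers the general case and both exceptions, and no small graph has to be found or checked separately.

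\end{document}
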